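# Size–Gap Trade-offs for Relaxations of Forbidden-Vertices Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Delete at most $k$ vertices from the binary $n$-cube. We ask how many cuts in the original variables are needed to approximate the convex hull of the remaining vertices within a factor $\rho$, for all affine objectives that are nonnegative on the cube. For $\rho$ bounded away from $1$, we determine the logarithm of the worst-case number up to a constant factor, uniformly in $n$, $k$, and $\rho$. For fixed $\rho>1$ and large enough dimension, the number is $2^{\Theta(k^{1/\lfloor 2\rho\rfloor})}$, so the exponent of $k$ drops at every multiple of $1/2$ and is constant in between. If the deleted set contains no subcube of dimension $d+1$, where $d\ge2$, then $2^{O(d)}k^2$ cuts give gap $(d+1)/2$, while any smaller fixed gap can require $2^{\Omega(k^{1/d})}$ cuts. When $k$ is unrestricted, every fixed gap $\rho>1$ costs $2^{\Theta(n\log\log n)}$ cuts in the worst case, and $2^{O(n)}$ cuts can leave a gap polynomial in $n$.

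## 1 Introduction

A decomposition method that has ruled out $k$ binary assignments must keep them out of its master problem. One no-good cut per assignment suffices for correctness, but the resulting linear relaxation can be arbitrarily weak. With auxiliary variables, the convex hull of the remaining points has a formulation of size $O(nk)$ [2]. A method that only adds cuts does not have this option.

Angulo [1] studies the original space from two sides. For exact descriptions, he bounds the number of facets by $2n+k2^{k^2-1}$ and shows that polynomially many deletions can create $n^{\Omega(\log\log n)}$ facets. For approximate descriptions, he measures the multiplicative gap of particular cuts. No-good cuts have gap at most $2$ when no square is deleted, and infinite gap otherwise. After adding the edge, subcube, star, tulip, and propeller inequalities of Cornuéjols and Lee [5], the worst-case gap is $\Theta(n)$. These two sides suggest a question that, to our knowledge, has not been considered: *if the cuts may be chosen freely, how many does a prescribed gap require?*

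Some bounds follow from classical results. Jeroslow [9] showed that $2^{n-1}$ inequalities may be needed just to exclude the deleted points. The maximum number of facets of a 0/1 polytope is $2^{\Theta(n\log n)}$; see Fleiner, Kaibel, and Rote [7] for the upper bound and Castillo and Ferroni [4] for a nearly matching construction. Approximate formulations in the original space have been studied for other classes. Faenza and Sanità [6] prove a superpolynomial lower bound for knapsack polytopes. They also show, by geometric rounding, that $O(\log n)^n$ inequalities approximate maximization over a down-monotone polytope within any fixed factor above one. Kolliopoulos and Moysoglou [11] prove an exponential lower bound for capacitated facility location. We use the rounding idea of [6] and the counting method of [6, 10, 11].

The closest structural work is that of Benchetrit, Fiorini, Huynh, and Weltge [3], who bound Chvátal–Gomory ranks using the *notch*, which is one more than the largest dimension of a deleted subcube. They split the coefficients of a facet at $1/2$ and observe that small coefficients force deleted vertices. Our upper bound starts from that observation. Their work does not determine how many inequalities a given gap requires.

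### 1.1 Notation and definitions

Logarithms are binary unless a base is shown. We write $[n]:=\{1,\dots,n\}$, $z_+:=\max\{z,0\}$, and $a(U):=\sum_{i\in U}a_i$. Constants in asymptotic notation depend only on the indicated subscripts.

For $X\subsetneq\{0,1\}^n$, let $P_n(X):=\operatorname{conv}(\{0,1\}^n\setminus X)$. A *cut* is a linear inequality valid for $P_n(X)$. A *relaxation* is the intersection of $[0,1]^n$ with finitely many cuts. Following [1], a relaxation $R$ has *gap at most* $\rho\ge1$ if

$$\min_{x\in R}\ell(x)\ \ge\ \frac1\rho\min_{x\in P_n(X)}\ell(x)$$

for every affine $\ell$ that is nonnegative on $[0,1]^n$. Let $N_\rho(X)$ be the least number of cuts in such a relaxation, not counting the cube bounds. For $4\le k<2^n$, define

$$N_\rho(n,k):=\max\{N_\rho(X): X\subseteq\{0,1\}^n,\ |X|\le k\}.$$

Given a vertex $v$, called the *center*, put $y_i:=x_i$ if $v_i=0$ and $y_i:=1-x_i$ otherwise. We identify each vertex with the set $U$ of coordinates in which it differs from $v$. The set $U$ is *forbidden* if that vertex lies in $X$, and *feasible* otherwise. Let

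$$\mathcal C_v:=\{c\in\mathbb R^n_{\ge0}: c(U)\ge1\text{ for all feasible }U\}.$$

Each $c\in\mathcal C_v$ gives a cut $c^\top y\ge1$.

Finally, put $K:=\log k$ and, for integers $s\ge1$,

$$m_s:=\min\{n,\ sk^{1/s}\},\qquad \psi_s:=\Big(1-\frac{2\rho}{s+1}\Big)_+\,m_s\,\log\big(2+\log_{2\rho}s\big).$$

For $s\le K$, the number $m_s$ is, up to a constant factor, the largest dimension not exceeding $n$ in which a Hamming ball of radius $s$ has at most $k$ points. Our bounds are expressed through

$$\Psi:=K+\max_{2\le s\le K}\psi_s .$$

### 1.2 Contributions and organization

We prove the following; Table 1 lists the main special cases.

1. **A formula for all parameters:** For every $\delta>0$, all $\rho\ge1+\delta$, and all $4\le k<2^n$,
$$\log N_\rho(n,k)=\Theta_\delta(\Psi).$$
The lower bound holds for all $\rho\ge1$ with an absolute constant.

2. **Steps at multiples of $1/2$:** In large dimension, gap $1.49$ costs $2^{\Theta(k^{1/2})}$ cuts, gaps $1.5$ and $1.99$ both cost $2^{\Theta(k^{1/3})}$, and gap $2$ costs $2^{\Theta(k^{1/4})}$. We also determine the transition between consecutive steps.

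3. **Polynomially many cuts:** For fixed $d\ge2$ and sets with no forbidden subcube of dimension $d+1$, the best fixed gap attainable with polynomially many cuts is exactly $(d+1)/2$. For general sets in large dimension, the best gap attainable with $k^{O(1)}$ cuts is $\Theta(\log k)$.

**Table 1:** Worst-case number of cuts for a fixed gap $\rho>1$, with $t:=\lfloor2\rho\rfloor$.

| Regime | $\log N_\rho(n,k)$ |
|---|---|
| $n\ge k^{1/t}$ and $k\to\infty$ | $\Theta_\rho(k^{1/t})$ |
| $k=\lfloor n^A\rfloor$ with $A>0$ fixed | $\Theta_{\rho,A}(n^{\min\{1,A/t\}})$ |
| $k=2^n-1$ | $\Theta_\rho(n\log\log n)$ |

Section 2 proves the upper bound, and Section 3 proves the lower bound. Section 4 derives the special cases, and Section 5 discusses what remains open.

## 2 Upper bounds

Throughout this section, $\rho\ge1+\delta$ and $1\le|X|\le k$. We let $d$ be the largest dimension of a subcube contained in $X$, so $d\le K$.

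The idea is that two coefficients equal to $1/2$ already satisfy a cut with right-hand side $1$. Hence $1/2$ is a safe default coefficient, and it is too large only for coordinates with $c_i<1/(2\rho)$. Any $\lfloor2\rho\rfloor$ such coordinates form a forbidden set, which limits how many there can be.

### 2.1 Light coordinates

The first lemma is the usual domination criterion for comparing relaxations; see, for instance, [8].

**Lemma 1.** *For each $v\in X$, let $\mathcal F_v\subseteq\mathcal C_v$ be finite. Suppose that for every $c\in\mathcal C_v$ there is a random vector $a\in\mathcal F_v$ with $\mathbb E[a]\le\rho c$. Then the cuts given by the families $\mathcal F_v$ define a relaxation $R$ with gap at most $\rho$.*

*Proof.* Let $\ell$ be affine and nonnegative on the cube, and take as center a vertex $v$ minimizing $\ell$. Then $\ell=\ell(v)+w^\top y$ with $w\ge0$. Let $\beta$ be the minimum of $w^\top y$ over $P_n(X)$. If $\beta=0$, there is nothing to prove. Otherwise $v\in X$ and $c:=w/\beta\in\mathcal C_v$. On $R$ we have $\rho c^\top y\ge\mathbb E[a^\top y]\ge1$, and so $\ell\ge\ell(v)+\beta/\rho\ge(\ell(v)+\beta)/\rho$. ∎

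Fix a center $v\in X$. For $T\subseteq[n]$ and $a\in\mathbb R^T$, the *completion* $\hat a\in\mathbb R^n$ agrees with $a$ on $T$ and, for $j\notin T$, is given by

$$\hat a_j:=\max\Big(\{1/2\}\cup\{1-a(U): U\subseteq T,\ U\cup\{j\}\text{ feasible}\}\Big).$$

**Lemma 2.** *If $b\in\mathcal C_v$ and $b\le a$ on $T$, then $\hat a\in\mathcal C_v$, and $\hat a_j\le\max\{1/2,b_j\}$ for all $j\notin T$.*

*Proof.* Let $U$ be feasible. If $U\subseteq T$, then $\hat a(U)\ge b(U)\ge1$. If $|U\setminus T|=1$, then $\hat a(U)\ge1$ by definition. If $|U\setminus T|\ge2$, then $\hat a(U)\ge1/2+1/2$. For the second claim, if $U\subseteq T$ and $U\cup\{j\}$ is feasible, then $1-a(U)\le1-b(U)\le b_j$. ∎

For $c\in\mathcal C_v$ and an integer $s\ge1$, let

$$S_s=S_s(c):=\{i:c_i<1/s\}.$$

Every subset of $S_s$ with at most $s$ elements has weight below $1$ and is therefore forbidden. In particular, $|S_{d+1}|\le d$, and all subsets of $S_{d+1}$ are forbidden. For smaller $s$ we use a minimum-degree argument of Kruskal–Katona type.

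**Lemma 3.** *For each $s\ge1$ there are at most $k$ sets, called containers, each of size at most $2m_s$, such that $S_s(c)$ lies in a container for every $c\in\mathcal C_v$.*

*Proof.* Let $\mathcal H$ be a family of at most $\binom ps$ sets of size $s$, where $p\ge s$ is an integer. A *clique* is a set with at least $s$ elements all of whose $s$-subsets lie in $\mathcal H$. We claim that there are at most $|\mathcal H|$ sets of size at most $p$ such that every clique lies in one of them.

We use induction on $s+|\mathcal H|$. If $\mathcal H=\emptyset$, there are no cliques. If $s=1$, take $\bigcup\mathcal H$. Otherwise, some $i\in\bigcup\mathcal H$ lies in at most $\binom{p-1}{s-1}$ members of $\mathcal H$. This is clear if $|\bigcup\mathcal H|\le p$, and otherwise the average degree is at most $s\binom ps/p=\binom{p-1}{s-1}$. Apply induction to $\{H\in\mathcal H:i\notin H\}$ with parameters $(p,s)$, and to $\{H\setminus\{i\}:i\in H\in\mathcal H\}$ with parameters $(p-1,s-1)$. Adding $i$ to the sets obtained from the second family proves the claim.

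Now let $\mathcal H$ consist of the forbidden $s$-sets and take $p=\lceil sk^{1/s}\rceil$, so that $\binom ps\ge(p/s)^s\ge k$. As containers, take the sets from the claim and the forbidden sets of size less than $s$. There are at most $k$ of them, each of size at most $\min\{n,p\}\le2m_s$. ∎

We next round coefficients geometrically. Put $\sigma:=\rho^{1/4}$ and $\eta:=1-1/\sigma$. For $c\in\mathcal C_v$, let $\bar c_i:=0$ if $c_i<\eta/(d+1)$. Otherwise, let $\bar c_i$ be the least integer power of $\sigma$ that is at least $\sigma c_i$. The coordinates set to zero lie in $S_{d+1}$, so their total $c$-weight is at most $\eta$. Hence $\bar c(U)\ge\sigma(1-\eta)=1$ for feasible $U$, and

$$\bar c\in\mathcal C_v,\qquad \bar c\le\sqrt\rho\,c. \tag{1}$$

If $c_i$ ranges over $[\alpha,\beta]$ with $\alpha>0$, then $\bar c_i$ takes at most $3+4\log_\rho(\beta/\alpha)$ values. In particular, if $c_i<1/s$, it takes $O_\delta(1+d/s)$ values.

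The *$u$-core* of $c$ is the set $S_u(c)$ together with the restriction of $\bar c$ to it. Let $\kappa_u$ be the number of distinct $u$-cores as $c$ ranges over $\mathcal C_v$.

**Lemma 4.** *If $u>d$, then $\kappa_u\le2^{O_\delta(d)}|X|$. If $2\le u\le d$, then there is an integer $r\in[u,K]$ with*

$$\log\kappa_u=O_\delta\big(K+m_r\log(2+\log_{2\rho}r)\big).$$

*Proof.* If $u>d$, then $S_u$ is a forbidden set with at most $d$ elements, and each of its rounded coefficients takes $O_\delta(1)$ values.

Suppose that $2\le u\le d$. Let $r$ be the largest integer in $[u,K]$ with $m_r=n$, and let $r:=u$ if there is none. In both cases $m_u\le m_r$. By Lemma 3, the pair $S_{2r+2}\subseteq S_u$ can be chosen in $k2^{O(m_r)}$ ways.

On $S_u\setminus S_{2r+2}$ we have $1/(2r+2)\le c_i<1$, so each $\bar c_i$ takes $O_\delta(2+\log_{2\rho}r)$ values. On $S_{2r+2}$, each $\bar c_i$ takes $O_\delta(2+z)$ values, where $z:=K/(r+1)$. It remains to show that

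$$|S_{2r+2}|\log(2+z)=O(m_r).$$

If $z<1$, this follows from $|S_{2r+2}|\le2m_u$. If $z\ge1$, then $r+1\le K$, so the choice of $r$ gives $m_{r+1}=(r+1)2^z<n$. Thus $m_r\ge\min\{n,r2^z\}\ge(r+1)2^z/2$. On the other hand, Lemma 3 gives $|S_{2r+2}|\le4(r+1)2^{z/2}$. Since $\log(2+z)=O(2^{z/2})$, the estimate follows. ∎

### 2.2 Gaps of at least $(d+1)/2$

For these gaps, completing a core is enough.

**Proposition 5.** *If $2\rho\ge d+1$, then $N_\rho(X)\le2^{O_\delta(d)}|X|^2$.*

*Proof.* For $v\in X$ and $c\in\mathcal C_v$, let $\hat a$ be the completion of the $(d+1)$-core of $c$. By Lemma 2 with $b=\bar c$, we have $\hat a\in\mathcal C_v$. On $S_{d+1}$, (1) gives $\hat a\le\rho c$. For $j\notin S_{d+1}$ we have $\rho c_j\ge1/2$, and hence $\hat a_j\le\max\{1/2,\bar c_j\}\le\rho c_j$. Apply Lemmas 1 and 4. ∎

### 2.3 Smaller gaps

A coordinate with $c_i$ slightly below $1/(2\rho)$ needs a coefficient below $1/2$ in only a small fraction of the cuts that are averaged in Lemma 1. We therefore sample such coordinates. The next lemma bounds the cost of sampling. Put $t:=\lfloor2\rho\rfloor\ge2$ and $s(\lambda):=\lfloor2\rho/\lambda\rfloor$, so that $t\le s(\lambda)\le2t+1$ for $\lambda\in[1/2,1]$.

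**Lemma 6.** *If $t\le K$, then $M:=\int_{1/2}^1 2m_{s(\lambda)}\,d\lambda=O(\Psi)$.*

*Proof.* The values of $\lambda$ with $s(\lambda)=t$ form an interval of length at most $1-2\rho/(t+1)$, and contribute at most $2\psi_t$. For $s=t+j$ with $j\in[t+1]$, the corresponding interval has length at most $2\rho/(s(s+1))\le1/(s+1)$. It contributes at most $2g_j$, where

$$g_j:=\min\{n/t,\ f_j\},\qquad f_j:=k^{1/(t+j)}.$$

We first check that

$$jg_j\le3\Psi\qquad\text{for all }j\in[t+1]. \tag{2}$$

If $s=t+j\le K$, then $1-2\rho/(s+1)\ge j/(3t)$ and $m_s\ge tg_j$, so $jg_j\le3\psi_s$. If $s>K$, then $g_j<2$, so $jg_j\le2(t+1)\le3K$.

Let $J:=t^2/\ln k$. For $j\in[t]$ we have $t^2\le(t+j)(t+j+1)\le5t^2$, and therefore

$$e^{-1/J}\le f_{j+1}/f_j\le e^{-1/(5J)}.$$

Let $p$ be the number of $j\in[t+1]$ with $f_j\ge n/t$. The first $p$ terms $g_j$ are equal, so their sum is at most $3\Psi$ by (2). If $p\le t$, put $i:=\min\{t+1-p,\lceil J\rceil\}$. Then

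$$\sum_{j=p+1}^{t+1}g_j\le f_{p+1}\min\{t+1-p,\ 1+5J\}\le6i\,f_{p+1}\le6e\,i\,g_{p+i}\le18e\,\Psi,$$

where the last step uses (2) again. ∎

**Theorem 7.** *For all $\rho\ge1+\delta$ and $4\le k<2^n$, we have $\log N_\rho(n,k)=O_\delta(\Psi)$.*

*Proof.* By Proposition 5, we may assume that $2\rho<d+1$, so $t\le K$. Define

$$h:=\frac1{2\sqrt\rho},\qquad\lambda_0:=\frac12+h,\qquad\Gamma:=\frac1{1-2h},\qquad u:=s(\lambda_0),\qquad B:=\lceil2\Gamma M\rceil .$$

Note that $\Gamma=O_\delta(1)$ and $\Gamma(1-\lambda_0)=1/2$.

Fix $v\in X$. For each $s\in[t,u]$, partition every container from Lemma 3 into $b_s:=\lceil2m_s/B\rceil$ blocks, possibly empty, of size at most $B$. These partitions do not depend on $c$. We have

$$\int_{\lambda_0}^1\Gamma b_{s(\lambda)}\,d\lambda\le\Gamma(1-\lambda_0)+\frac{\Gamma M}B\le1. \tag{3}$$

Given $c\in\mathcal C_v$, construct a random set $W$ as follows. Draw $\lambda\in[\lambda_0,1]$ with density $\Gamma b_{s(\lambda)}$; with the probability left over in (3), put $W:=\emptyset$. Given $\lambda$, the set $\{i:2\rho c_i<\lambda\}$ lies in $S_{s(\lambda)}$, and hence in a container. Take the first such container in a fixed order, choose one of its blocks uniformly, and let $W$ consist of the elements $i$ of that block with $2\rho c_i<\lambda$.

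Define $a$ on $S_u\cup W$ by $a_i:=\bar c_i$ on $S_u$ and $a_i:=h$ on $W\setminus S_u$. By (1), $\bar c_i<h$ whenever $2\rho c_i<1$. Thus Lemma 2 applies with $b=\bar c$, and $\hat a\in\mathcal C_v$.

We claim that $\mathbb E[\hat a]\le\rho c$. If $i\in S_u$, then $\hat a_i=\bar c_i\le\rho c_i$. If $i\notin S_u$ and $2\rho c_i\ge1$, then $i\notin W$ and $\hat a_i\le\max\{1/2,\bar c_i\}\le\rho c_i$. In the remaining case, $\lambda_0\le2\rho/u\le2\rho c_i<1$, so

$$\Pr[i\in W]=\int_{2\rho c_i}^1\frac{\Gamma b_{s(\lambda)}}{b_{s(\lambda)}}\,d\lambda=\Gamma(1-2\rho c_i).$$

Here $\hat a_i=h$ if $i\in W$, and $\hat a_i\le\max\{1/2,\bar c_i\}=1/2$ otherwise. Hence

$$\mathbb E[\hat a_i]\le\frac12-\Big(\frac12-h\Big)\Gamma(1-2\rho c_i)=\rho c_i .$$

It remains to count the cuts. The vector $\hat a$ is determined by the center, the $u$-core, and $W$. The set $W$ is a subset of a block, and there are $k^{O(1)}$ blocks in total because $u\le2K+1$. Lemma 1 gives

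$$\log N_\rho(X)\le O(K)+B+\max_{v\in X}\log\kappa_u .$$

By Lemma 6, $B=O_\delta(\Psi)$. If $u>d$, then $\log\kappa_u=O_\delta(K)$. Otherwise, the integer $r$ of Lemma 4 satisfies $r+1\ge u+1>2\rho/\lambda_0$. Therefore $1-2\rho/(r+1)>1/(2\Gamma)$, and $\log\kappa_u=O_\delta(K+\psi_r)$. ∎

## 3 Lower bounds

In this section $\rho\ge1$ is arbitrary, and the center is the origin. We give two constructions. The first accounts for the factor $1-2\rho/(s+1)$ in $\psi_s$, and the second for the logarithmic factor.

### 3.1 Two reductions

**Lemma 8.** *If $X\subsetneq\{0,1\}^{n'}$ and $n'\le n$, then $N_\rho(X\times\{0\}^{n-n'})\ge N_\rho(X)$.*

*Proof.* Take a relaxation of the larger instance with gap at most $\rho$, and set the extra variables $z$ to zero in its cuts. This gives a relaxation of $P_{n'}(X)$. Given an objective $\ell$, let $\Lambda$ be its maximum on the cube. The minimum of $\ell(x)+\Lambda\sum_jz_j$ over the larger hull equals the minimum of $\ell$ over $P_{n'}(X)$. Setting $z=0$ cannot decrease the minimum over the relaxation, so the gap remains at most $\rho$. ∎

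**Lemma 9.** *Let $X$ be closed under taking subsets, and let $\xi$ be a random point of $[0,1]^n$ with finite support. Suppose that*

1. *for every outcome $\xi$, some $c\in\mathcal C_0$ satisfies $c^\top\xi<1/\rho$;*
2. *$\Pr[a^\top\xi<1]\le p$ for every $a\in\mathcal C_0$.*

*Then $N_\rho(X)\ge1/p$.*

*Proof.* By the first condition, a relaxation with gap at most $\rho$ contains no outcome of $\xi$. It suffices to show that each cut $\alpha^\top x\ge\beta$ is violated with probability at most $p$.

Let $I:=\{i:\alpha_i<0\}$ and $\beta':=\beta-\alpha(I)$, and let $\alpha^+$ be the positive part of $\alpha$. If $U$ is feasible, so is $U\cup I$, and hence $\alpha^+(U)\ge\beta'$. Every $x\in[0,1]^n$ violating the cut satisfies $(\alpha^+)^\top x<\beta'$. If such a point exists, then $\beta'>0$, and the second condition applies to $a=\alpha^+/\beta'$. ∎

### 3.2 Transversals of triples

For $s=2$, the coefficients $1/3$ and $2/3$ used below also appear in the description of sets of notch three in [3].

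**Proposition 10.** *Let $s\ge2$, $m\ge s+1$, and $2\rho<s+1$. Partition $[3m]$ into $m$ triples, and let $X$ consist of the sets of size at most $s$ that meet each triple at most once. Then*

$$\log N_\rho(X)\ge\Big(1-\frac{2\rho}{s+1}\Big)m .$$

*Proof.* Fix $1<\tau<(s+1)/(2\rho)$. Form $S$ by choosing one element from each triple, uniformly and independently. Let $\xi$ equal $2\tau/m\le1$ on $S$ and zero elsewhere.

Let $c$ equal $1/(s+1)$ on $S$ and $s/(s+1)$ elsewhere. A feasible set has at least $s+1$ elements or contains two elements of one triple, so $c\in\mathcal C_0$. Moreover, $c^\top\xi=2\tau/(s+1)<1/\rho$.

Now fix $a\in\mathcal C_0$. For each triple $g$, put $Z_g:=1-2a_i$, where $i$ is its element in $S$. Then $a^\top\xi<1$ if and only if $\sum_gZ_g>(1-1/\tau)m$.

Let $z\le1$ be the largest of the three possible values of $Z_g$. If $z\le0$, then $\mathbb E[2^{Z_g}]\le1$. If $z>0$, the other two values are at most $-z$, because any two elements of a triple form a feasible set. In that case, convexity on $[0,1]$ gives

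$$\mathbb E[2^{Z_g}]\le\frac{2^z+2\cdot2^{-z}}3\le1 .$$

By independence and Markov's inequality, $\Pr[a^\top\xi<1]\le2^{-(1-1/\tau)m}$. Apply Lemma 9 and let $\tau$ tend to $(s+1)/(2\rho)$. ∎

### 3.3 Permutations of scales

Castillo and Ferroni [4] obtain many facets by permuting a coefficient vector. We also permute coefficients, but we space them geometrically and use many independent groups, so that the count survives approximation.

**Proposition 11.** *Let $L\ge2$, $q:=\lceil8\rho L^2\rceil$, and $m\ge2q^L$. Partition $[Lm]$ into $m$ groups of size $L$. Let $X$ consist of the sets $U$ such that, for every $j\in[L]$, fewer than $q^{L-j}$ groups contain at least $j$ elements of $U$. Then every member of $X$ has fewer than $q^L$ elements, and*

$$N_\rho(X)\ge2^{-m}(L!)^{m/4}.$$

*Proof.* The family $X$ is closed under taking subsets, and its members have size less than $\sum_jq^{L-j}<q^L$.

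Rank the elements of each group uniformly and independently, and let $\pi(i)\in[L]$ be the rank of $i$. Put

$$c_i:=q^{\pi(i)-L},\qquad\xi_i:=\frac{q^{L-\pi(i)}}{2\rho Lm}\le1 .$$

Any $j$ elements of a group include one of rank at least $j$, so they have $c$-weight at least $q^{j-L}$. Hence $c\in\mathcal C_0$. Also $c^\top\xi=1/(2\rho)$.

Fix $a\in\mathcal C_0$, and let $\pi_a$ rank each group in nondecreasing order of $a$. Call a group *regular* if all its elements satisfy $a_i\ge q^{\pi_a(i)-L}/L$. For each $j$, fewer than $q^{L-j}$ groups violate this condition at rank $j$. Otherwise, the $j$ lightest elements from each of $q^{L-j}$ such groups would form a feasible set of $a$-weight below $1$. Thus at least $m-q^L\ge m/2$ groups are regular.

If $\pi\ne\pi_a$ on a regular group, then some element $i$ of that group has $\pi_a(i)\ge\pi(i)+1$, and so

$$a_i\xi_i\ge\frac q{2\rho L^2m}\ge\frac4m .$$

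Consequently, $a^\top\xi<1$ forces $\pi=\pi_a$ on at least $m/4$ groups. This event has probability at most $2^m(L!)^{-m/4}$, and Lemma 9 applies. ∎

### 3.4 The matching bound

**Theorem 12.** *For all $\rho\ge1$ and $4\le k<2^n$, we have $\log N_\rho(n,k)=\Omega(\Psi)$.*

*Proof.* Write $N:=N_\rho(n,k)$. We begin with the parity example of [9]. Let $X$ consist of $\lceil k/2\rceil\le2^{n-1}$ vertices of even weight. A relaxation with finite gap excludes every $v\in X$, as the Hamming distance to $v$ shows when used as the objective. No cut excludes two of these vertices: flipping in both a coordinate where they differ gives two feasible vertices with the same midpoint. Hence

$$\log N\ge K-1\ge K/2. \tag{4}$$

Now fix $2\le s\le K$ with $2\rho<s+1$. We must show that $\log N=\Omega(\psi_s)$. If $n'\le m_s/3$, then $[n']$ has at most $k$ subsets of size at most $s$. Indeed, their number is at most $2^s\le k$ if $n'\le s$, and at most $(en'/s)^s\le k$ otherwise. By Lemma 8, we may therefore use any family of such subsets as the forbidden set.

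Let $m:=\lfloor m_s/9\rfloor$. If $m\ge s+1$, apply Proposition 10. If $m\le s$, then $m_s\le18K$, and we use (4). In both cases,

$$\log N=\Omega\Big(\Big(1-\frac{2\rho}{s+1}\Big)m_s\Big).$$

This suffices when $D:=\log_{2\rho}s$ is bounded by an absolute constant.

Suppose that $D$ exceeds a sufficiently large absolute constant. Let $L$ be the largest positive integer with $(9\rho L^2)^L\le\sqrt s$. Since $9\rho(L+1)^2\le(2\rho)^{4+2\log(L+1)}$, maximality gives

$$D/2<(L+1)\big(4+2\log(L+1)\big),$$

and hence $L\ge\sqrt D$. With $q$ as in Proposition 11, we have $q^{2L}\le s\le m_s$ and $q\ge6L$. Therefore $m':=\lfloor m_s/(3L)\rfloor$ is at least $2q^L$. Proposition 11 with $m'$ groups uses at most $m_s/3$ coordinates and forbids only sets of size at most $s$. It gives

$$\log N\ge m'\Big(\frac14\log L!-1\Big)=\Omega(m_s\log D)=\Omega(\psi_s).\qquad∎$$

## 4 Consequences

Theorems 7 and 12 reduce each regime to an evaluation of $\Psi$.

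### 4.1 Large dimension

**Corollary 13.** *Fix an integer $t\ge2$ and $\delta>0$. If $t/2\le\rho<(t+1)/2$, $\rho\ge1+\delta$, $2^{t+1}\le k<2^n$, and $n\ge k^{1/t}$, then*

$$\log N_\rho(n,k)=\Theta_{t,\delta}\Big((t+1-2\rho)\,k^{1/t}+k^{1/(t+1)}\Big).$$

*In particular, for fixed $\rho>1$, this is $\Theta_\rho(k^{1/\lfloor2\rho\rfloor})$.*

*Proof.* The terms $\psi_s$ with $s<t$ vanish. We have $\psi_t=\Theta_t((t+1-2\rho)k^{1/t})$ and $\psi_{t+1}=\Theta_t(k^{1/(t+1)})$. The remaining terms, and $K$ itself, are at most $Kk^{1/(t+2)}\log(2+\log K)=O_t(k^{1/(t+1)})$. ∎

Up to these constants, $\log N_\rho(n,k)$ is the piecewise linear function of $\rho$ that takes the value $k^{1/t}$ at $\rho=t/2$.

### 4.2 Polynomially many forbidden vertices

**Corollary 14.** *Fix $\rho>1$ and $A>0$, and let $t:=\lfloor2\rho\rfloor$. For all sufficiently large $n$,*

$$\log N_\rho(n,\lfloor n^A\rfloor)=\Theta_{\rho,A}\big(n^{\min\{1,A/t\}}\big).$$

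*Proof.* For $A\le t$, apply Corollary 13. For $A>t$, we have $m_t=n$, so $\psi_t=\Omega_\rho(n)$. The terms with $s\le2A$ are $O_A(n)$, and the others are at most $K\sqrt n\log(2+\log K)=O_A(n)$. ∎

The lower bound also holds at $\rho=1$. Thus $n^A$ deletions can create $2^{\Omega_A(n^{\min\{1,A/2\}})}$ facets, compared with $n^{\Omega_A(\log\log n)}$ in [1, Theorem 7].

### 4.3 Arbitrary number of forbidden vertices

**Corollary 15.** *For $n\ge3$ and $\rho\ge1+\delta$,*

$$\log N_\rho(n,2^n-1)=\Theta_\delta\big(n\log(2+\log_{2\rho}n)\big).$$

*In particular, for every $C>0$, the bound $N_\rho(n,2^n-1)\le2^{Cn}$ implies $2\rho\ge n^{\Omega_C(1)}$.*

*Proof.* Here $n-1\le K<n$, and every $\psi_s$ with $s\le K$ is at most $n\log(2+\log_{2\rho}n)$. If $4\rho\le n$, then $\psi_{n-1}$ has this order. If $4\rho>n$, then $\log_{2\rho}n\le2$, and $K$ has this order. The last assertion uses only Theorem 12, whose constant is absolute. ∎

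For fixed $\rho>1$, the worst case over all 0/1 polytopes is therefore $2^{\Theta_\rho(n\log\log n)}$. This lies strictly between the cost of excluding the forbidden points and the cost of an exact description.

### 4.4 Polynomially many cuts

**Corollary 16.** *Let $d\ge2$.*

1. *If $X$ contains no subcube of dimension $d+1$, then $N_{(d+1)/2}(X)\le2^{O(d)}|X|^2$.*
2. *For fixed $1\le\rho<(d+1)/2$ and all sufficiently large $k$, there is such a set $X$, in dimension $O_d(k^{1/d})$, with $|X|\le k$ and $N_\rho(X)\ge2^{\Omega_{d,\rho}(k^{1/d})}$.*

*Proof.* The first part is Proposition 5 with $\delta=1/2$. For the second, use Proposition 10 with $s=d$ and $m=\lfloor dk^{1/d}/9\rfloor$. Then $|X|\le(3em/d)^d\le k$. All forbidden vertices have weight at most $d$, so $X$ contains no subcube of dimension $d+1$. ∎

**Corollary 17.** *For $|X|\le k$ with $k\ge4$, gap $(1+\log k)/2$ is attainable with $k^{O(1)}$ cuts. Conversely, if $n\ge k$ and $N_\rho(n,k)\le k^A$, then $\rho=\Omega_A(\log k)$.*

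*Proof.* The first claim follows from Proposition 5 and $d\le K$. For the converse, we may assume that $k$ is large in terms of $A$. Let $s:=\lceil4\rho\rceil\le5\rho$. If $s>K$, we are done. Otherwise $\psi_s\ge m_s/2$, so Theorem 12 gives $\min\{k,K2^z/z\}=O(AK)$, where $z:=K/s$. Hence $z=O_A(1)$. ∎

These bounds can be compared with the subcube inequalities studied in [1]. For $c\in\mathcal C_v$, all subsets of $S_{d+1}$ are forbidden. The corresponding subcube inequality $\sum_{j\notin S_{d+1}}y_j\ge1$ has coefficient vector at most $(d+1)c$. By Lemma 1, subcube inequalities have gap at most $d+1\le1+\log k$. There are at most $k^2$ of them, since a subcube is determined by two opposite vertices. In large dimension, their worst-case gap is thus within a constant factor of that of any family of $k^{O(1)}$ cuts.

## 5 Concluding remarks

For gaps bounded away from one, the worst-case number of cuts is determined, up to a constant factor in its logarithm, by the sizes of Hamming balls. The steps at multiples of $1/2$ come from the default coefficient $1/2$. Lemma 2 shows that this default is always available, and Proposition 10 shows that improving on it requires exponentially many cuts.

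Three questions remain. First, the constant in Theorem 7 deteriorates as $\rho\to1$. Some dependence is necessary, since exact descriptions can require $2^{\Omega(n\log n)}$ inequalities, but we have not determined the growth when $\rho-1$ tends to zero with $n$ or $k$. Second, we do not know the leading constant of $k^{1/\lfloor2\rho\rfloor}$ in Corollary 13. Third, our bounds concern a single relaxation that serves all objectives. They do not say how many cuts a cutting-plane method needs for one given objective.
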